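\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\V{\mathcal{V}}
\def\A{\mathcal{A}}
\def\dd{{\rm d}}
\def\xh{\hat{x}}
\def\uh{\hat{u}}
\def\vh{\hat{v}}
\def\ph{\hat{p}}
\def\zh{\hat{z}}
\def\uu{\mathsf{u}}
\def\half{\tfrac12}

\title[The breakdown of singular arcs]{The breakdown of singular arcs in partially control-affine problems under perturbation of Goh's conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine what replaces an optimal singular arc when a perturbation of size $\eps$ destroys Goh's conditions, on which shooting algorithms for such arcs rely. The affine controls take values in a polytope. Before the perturbation they act through commuting vector fields that do not depend on the nonlinear control, and the solution is locally unique, qualified, and satisfies the strengthened generalized Legendre-Clebsch condition on the arc. We prove that, inside the arc and on the time scale $\eps$, the perturbed relaxed minimizers converge along subsequences to minimizers of an explicit ergodic problem. With two or more singular controls, and under explicit nondegeneracy conditions, the arc splits into a number of arcs of exact order $1/\eps$. With two singular controls, if the perturbation breaks Goh's bracket condition at first order and does not couple the two types of control at that order, the ergodic problem has a unique solution. It is a convex polygonal cycle, and it gives the asymptotic frequency of the optimal control. With one singular control the arc survives, but a first order coupling turns it into a sliding regime.
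\end{abstract}
\maketitle

\section{Introduction}

In this article we describe the solutions of optimal control problems governed by
\begin{equation}\label{eqintro}
\dot x=f(x,u,v,\eps):=f_0(x,u,\eps)+\sum_{i=1}^m v_if_i(x,u,\eps),\qquad v\in V,
\end{equation}
for small $\eps>0$, on a time interval where the affine control $v$ is singular for $\eps=0$. The set $V$ is a polytope, typically a box.

The question comes from the numerical treatment of these problems. The shooting algorithm of Aronna and Machado \cite{AM}, which extends that of \cite{ABM}, takes a sequence of bang and singular arcs as given and computes the singular controls in feedback form. Its formulas rest on the identities
\begin{equation}\label{goh}
p\cdot[f_i,f_j]=0\quad(1\le i,j\le m),\qquad H_{uv}=0,
\end{equation}
which are necessary for optimality on a singular arc when the multiplier is unique \cite{Goh,A18}. We refer to both as \emph{Goh's conditions}. They are not among the equations that the algorithm solves. In models they often hold for a structural reason: the fields $f_1,\dots,f_m$ commute and do not depend on $u$. An arbitrarily small change of the model can remove this reason. One then wants to know what the optimal control looks like, and whether the assumed sequence of arcs is still the right one.

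For a single affine control and no nonlinear one, \eqref{goh} is void, and bang-singular structures were shown to be stable by Felgenhauer \cite{Fel} and by Poggiolini and Stefani \cite{PS}. For several controls, Chitour, Jean and Tr\'elat \cite{CJT} used Goh's conditions to exclude optimal singular trajectories of generic systems. Yet simultaneous singular arcs do occur in applications, see \cite{LS} and \cite[Remark 3]{ABDL}. The generic regularity theorems of \cite{BS,BCS} bound the order of accumulation of switching times for a fixed system. They do not count the switchings near a degenerate one. We know of no earlier description of the solutions that replace the lost arc.

Under the assumptions listed in the abstract, which are made precise in Section \ref{statement}, we prove the following on every compact subinterval $J$ of the singular arc.
\begin{itemize}
\item On the time scale $\eps$, the minimizers converge along subsequences to minimizers of an explicit ergodic problem, the \emph{cell problem} (Theorem \ref{blowup}). If \eqref{goh} is broken at first order in $\eps$ throughout $J$, no interior singular control is left (Corollary \ref{nosing}).
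\item For $m\ge2$, under the nondegeneracy conditions (N1)--(N3), the minimizers have a number of arcs of exact order $1/\eps$, each using at most two vertices of $V$ (Theorem \ref{count}). Hence no shooting formulation with a number of arcs independent of $\eps$ contains the solution.
\item For $m=2$, if only the first identity in \eqref{goh} is broken at first order, the cell problem has a unique solution for every polygon $V$. It is a convex polygonal cycle (Theorem \ref{cycle}). If $\tau(t)$ is its period, the optimal control makes $\eps^{-1}\int_J\dd t/\tau(t)+o(\eps^{-1})$ turns around $V$ (Theorem \ref{turns}).
\item For $m=1$ the arc persists. If $H_{uv}=0$ is broken at first order, it is a sliding regime (Proposition \ref{scalar}).
\end{itemize}

Several tools have earlier sources. Minimization over small cycles with velocities in the control set appears in Dmitruk's conditions for a Pontryagin minimum \cite{Dmi}, and the gain from oscillating near a steady regime is the subject of periodic control \cite{BFG}. The two-scale viewpoint is that of M\"uller \cite{Mul} for singularly perturbed variational problems. Our treatment of bounded minimizers borrows from Aubry-Mather theory, and the planar cell problem is a weighted anisotropic relative of the Cheeger problem \cite{AC}. Lemma \ref{quantgoh} is a quantitative form of the index argument of Agrachev and Gamkrelidze \cite{AG}, with a choice of multiplier as in Arutyunov \cite{Aru}.

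The article is organized as follows. Section \ref{statement} gives the problem and the assumptions. In Section \ref{reduced} we eliminate the nonlinear control and prove an a priori estimate. The cell problem is derived in Section \ref{cell}, the arcs are counted in Section \ref{arcs}, and the case of two controls is solved in Section \ref{planar}. Section \ref{examples} contains two examples. Two technical lemmas are proved in the Appendix.

\medskip
\textbf{Notations.}
We write $z=(x,p)$, with $p$ a row vector. The Hamiltonian field of a function $a(z)$ is $\vec a=(D_pa,-D_xa)$, and $\{a,b\}$ is the derivative of $b$ along $\vec a$. With $[g,h]=Dh\,g-Dg\,h$, this gives $\{p\cdot g,p\cdot h\}=p\cdot[g,h]$. In the plane, $a\wedge b=a_1b_2-a_2b_1$ and $a^\perp=(-a_2,a_1)$. The letters $\gamma$ and $C$ denote positive constants that may change from line to line.

\section{Statement of the Problem and Assumptions}\label{statement}

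Let $U\subset\R^l$ be compact, and let $V\subset\R^m$ be a polytope with nonempty interior and vertex set $\V$. We allow $l=0$, in which case all conditions on $u$ are void. All data are of class $C^\infty$. For $\eps\ge0$, problem $(P_\eps)$ is
\begin{equation}\label{problem}
\begin{split}
\text{minimize }\ &\phi(x(0),x(T),\eps)\\
\text{subject to }\ &\dot x(t)=\int f(x(t),u,v,\eps)\,\dd\mu_t(u,v)\quad\text{a.e. on }[0,T],\\
&\eta(x(0),x(T),\eps)=0\in\R^d .
\end{split}
\end{equation}
Here $x(t)\in\R^n$ and $\mu$ is a \emph{relaxed control}, a measurable family of probability measures on $U\times\V$ (see \cite{War}). An \emph{ordinary} control $(u,v)$ is represented by $\delta_u\otimes c$, where $c$ is any probability vector on $\V$ with barycenter $v$. Two relaxed controls are \emph{equivalent} if they give the same integrals to all continuous functions that are affine in $v$. Weak convergence is tested against such functions.

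\begin{assumption}\label{Aref}
For some $r_0>0$, the pair $(\xh,\hat\mu)$ is, up to equivalence, the only minimizer of $(P_0)$ in the tube $\|x-\xh\|_\infty\le r_0$. On an open interval $I\subset[0,T]$, the control $\hat\mu$ is an ordinary continuous control $(\uh,\vh)$ with values in $\operatorname{int}U\times\operatorname{int}V$.
\end{assumption}

No structure is imposed on $\hat\mu$ outside $I$.

\begin{assumption}\label{Aqual}
The derivative of $(x(0),u|_I,v|_I)\mapsto\eta(x(0),x(T),0)$ at the reference trajectory is onto, the control outside $I$ being kept fixed.
\end{assumption}

This holds, for instance, if the initial state is fixed and the final state is free. Set $H:=p\cdot f$ and $\ell:=\beta_0\phi+\beta\cdot\eta$. A \emph{multiplier} is a triple $(\beta_0,\beta,p)$ with $\beta_0\ge0$ and $(\beta_0,\beta)\ne0$ such that
\[
\dot p=-\int H_x\,\dd\mu_t,\qquad p(0)=-D_{x_0}\ell,\qquad p(T)=D_{x_T}\ell,
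\]
and $\mu_t$ is carried by the minimizers of $H(x(t),p(t),\cdot,\cdot)$ for a.e.\ $t$. For the reference trajectory, any multiplier has $H_u=H_v=0$ on $I$. Thus $D\ell$ vanishes on the variations of Assumption \ref{Aqual}. It follows that $\beta_0>0$ and that the multiplier is unique once $\beta_0=1$. We write $\zh=(\xh,\ph)$.

\begin{assumption}\label{Acomm}
For $\eps=0$, the fields $f_1,\dots,f_m$ do not depend on $u$, and $[f_i,f_j]\equiv0$ for $1\le i,j\le m$.
\end{assumption}

\begin{assumption}\label{Aslc}
For every $t\in I$, the point $\uh(t)$ is the only minimizer of $H(\zh(t),\cdot,\vh(t),0)$ on $U$, and
\begin{equation}\tag{SLC}
H_{uu}\succ0,\qquad R(t):=-\frac{\partial\ddot H_v}{\partial v}\succ0 .
\end{equation}
\end{assumption}

This is the strengthened generalized Legendre-Clebsch condition of \cite{AM}. The matrix $R$ is computed after eliminating $u$, see \eqref{defR}. Assumptions \ref{Aref}--\ref{Aslc} are in force throughout. Nothing is assumed on the way the data depend on $\eps$, apart from smoothness. By a \emph{minimizer of $(P_\eps)$} we mean a minimizer in the tube.

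\begin{lemma}\label{conv}
For small $\eps$, minimizers of $(P_\eps)$ exist, and all their multipliers have $\beta_0>0$. With $\beta_0=1$, they satisfy $z\to\zh$ uniformly and $\mu\rightharpoonup\hat\mu$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Assumption \ref{Aqual} and the Implicit Function Theorem give feasible trajectories of $(P_\eps)$ that converge to the reference. Relaxed controls are weakly compact, so minimizers exist. Each of their limits minimizes $(P_0)$ in the tube, and hence is the reference. In particular the tube constraint is inactive. Any limit of multipliers with $|(\beta_0,\beta)|=1$ is a multiplier of the reference, which is normal and unique up to a factor.
\end{proof}

From now on $J$ is a compact subinterval of $I$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\eps\to0$. They are uniform on $J$ and over all minimizers and multipliers.

\section{The Reduced Hamiltonian System}\label{reduced}

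\subsection{Elimination of the nonlinear control}

Let $z$ be near $\zh(J)$, let $v$ range over a fixed ball containing $V$ and $0$, and let $\eps$ be small. By Assumptions \ref{Acomm} and \ref{Aslc}, the function $H(z,\cdot,v,\eps)$ has a unique minimizer $\uu(z,v,\eps)$ on $U$, which is smooth. Its minimum $h(z,v,\eps)$ is concave in $v$, with
\[
h_v=H_v,\qquad h_{vv}=-H_{vu}H_{uu}^{-1}H_{uv}.
\]
We have $H_{vu}=\eps N+O(\eps^2)$, where $N$ is the $m\times l$ matrix with rows $N_i=p\cdot D_u\partial_\eps f_i$, evaluated at $\eps=0$. Put $h_0:=h(z,0,\eps)$ and $\sigma:=h_v(z,0,\eps)$. Taylor's formula gives
\begin{equation}\label{hexp}
h=h_0+\sigma\cdot v+\eps^2\varrho(z,v,\eps),\qquad \varrho(z,v,0)=-\half v^TQv,\qquad Q:=NH_{uu}^{-1}N^T,
\end{equation}
with $\varrho$ smooth. For $\eps=0$ the functions $\sigma_i=p\cdot f_i(x)$ Poisson commute. Therefore
\begin{equation}\label{defG}
\{\sigma_i,\sigma_j\}=\eps\,G_{ij}(z,\eps),
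\end{equation}
with $G$ smooth and skew-symmetric.

We write $G(t)$, $N(t)$, $Q(t)$ for the values at $(\zh(t),0)$. These matrices measure the first order violation of \eqref{goh}. Indeed $Q(t)=0$ if and only if $N(t)=0$, and in that case $G_{ij}(t)=\ph\cdot\partial_\eps[f_i,f_j]$.

Set $\zeta_i:=\{h_0,\sigma_i\}$. The matrix in (SLC) is
\begin{equation}\label{defR}
R_{ij}(t)=-\{\sigma_j,\zeta_i\}(\zh(t),0),
\end{equation}
and it is symmetric by the Jacobi identity. Along the reference, $\sigma=\zeta=0$ on $I$. Differentiating once more gives $\{h_0,\zeta\}=R\vh$. So the reference is smooth on $I$.

By the minimum condition, a minimizer of $(P_\eps)$ has on $J$ the form
\[
\mu_t=\sum_{w\in\V}c_w(t)\,\delta_{(\uu(z(t),w,\eps),\,w)} .
\]
With $h^w:=h(\cdot,w,\eps)$, it satisfies
\begin{equation}\label{ham}
\dot z=\sum_{w\in\V}c_w\,\vec h^{\,w}(z),
\end{equation}
and the \emph{weights} $c(t)$ are carried by the vertices that minimize $h^w(z(t))$. We put $v:=\sum_wc_ww$ and $k_w:=w-\vh$. We also introduce
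\begin{align*}
\sigma^\eps(t)&:=\sigma(z(t),\eps)-\eps^2Q(t)\vh(t),\\
y^\eps(t)&:=-R(t)^{-1}\big(\zeta(z(t),\eps)-\eps G(t)\vh(t)\big).
\end{align*}
The first is the switching function up to $O(\eps^2)$, and the second plays the role of Goh's variable.

By \eqref{hexp}--\eqref{defR}, we have $\dot\sigma=\zeta-\eps G(t)v+o(\eps)$ and $\dot\zeta=-R(v-\vh)+o(1)$. Hence
\begin{gather}
\dot y^\eps=v-\vh+o(1),\qquad \dot\sigma^\eps=-Ry^\eps-\eps G\,(v-\vh)+o(\eps),\label{fast}\\
h^w(z(t))=h_*(t)+\sigma^\eps\cdot k_w-\tfrac{\eps^2}2k_w^TQk_w+o(\eps^2),\label{vertex}
\end{gather}
where $h_*$ does not depend on $w$. These formulas do not use the minimum condition. They hold along any solution of \eqref{ham} that stays within $o(1)$ of $\zh$.

\subsection{An a priori estimate}

\begin{proposition}\label{apriori}
The minimizers of $(P_\eps)$ satisfy $y^\eps=O(\eps)$ and $\sigma^\eps=O(\eps^2)$ on $J$.
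\end{proposition}

\begin{proof}
Work on a compact interval $J'\subset I$ containing $J$ in its interior, and let $\Phi:=-\sigma^\eps\cdot y^\eps$. Since $\vh$ is interior to $V$, the minimum condition and \eqref{vertex} give $\sigma^\eps\cdot(v-\vh)\le-\gamma|\sigma^\eps|+C\eps^2$. With \eqref{fast} and Young's inequality, we get
\begin{equation}\label{lyap}
\dot\Phi\ge\gamma\big(|y^\eps|^2+|\sigma^\eps|\big)-C\eps^2\ge\gamma|\Phi|^{2/3}-C\eps^2 .
\end{equation}
Suppose that $\gamma|\Phi(t_0)|^{2/3}>2C\eps^2$. Then $|\Phi(t)|^{1/3}\ge\gamma|t-t_0|/6$ for all later times of $J'$ if $\Phi(t_0)>0$, and for all earlier ones if $\Phi(t_0)<0$. But $\Phi\to0$ uniformly on $J'$ by Lemma \ref{conv}. So $\Phi=O(\eps^3)$ on a fixed neighborhood of $J$.

Now integrate \eqref{lyap} over an interval of length $\eps$ that meets $J$. At some point of this interval, $|y^\eps|^2+|\sigma^\eps|=O(\eps^2)$. By \eqref{fast}, the bounds extend to the whole interval.
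\end{proof}

\begin{remark}
If Assumption \ref{Acomm} holds for all $\eps$, the term $C\eps^2$ is absent from \eqref{lyap}. Then $\sigma^\eps\equiv0$ on $J$ and the singular arc persists. The phenomena below are caused by the loss of that assumption.
\end{remark}

\section{The Cell Problem}\label{cell}

\subsection{Definition}

Fix $t\in I$ and freeze $R$, $G$, $Q$ and $\vh$ at this time. Let $K:=V-\vh$, so that $0\in\operatorname{int}K$. A \emph{path} consists of measurable weights $c(s)$ on $\V$ and a curve $Y(s)\in\R^m$ with $Y'=\sum_wc_wk_w$. Its running cost is
\begin{equation}\label{defL}
L:=\half Y^TRY+\half Y^TGY'-\half\sum_wc_w\,k_w^TQk_w .
\end{equation}
The \emph{cell problem} is to minimize the mean of $L$. We set
\[
\Lambda:=-\inf\Big\{\frac1\tau\int_0^\tau L\,\dd s:\ \tau>0,\ Y(0)=Y(\tau)\Big\}.
\]
A \emph{bounded minimizer} is a path defined on $\R$, with $Y$ bounded, that minimizes $\int_a^bL$ for the given values of $Y(a)$ and $Y(b)$, for all $a<b$. We shall often use the \emph{dilation} $(Y,c)\mapsto(\rho Y(\cdot/\rho),c(\cdot/\rho))$. It multiplies the means of the three terms in \eqref{defL} by $\rho^2$, $\rho$ and $1$.

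\begin{lemma}\label{Lpos}
We have $0\le\Lambda<\infty$, and $\Lambda=0$ if and only if $G=Q=0$.
\end{lemma}

\begin{proof}
The function $L$ is bounded below, and it is nonnegative if $G=Q=0$. The path $Y\equiv0$ with all weights positive has $L\le0$, with strict inequality if $Q\ne0$. If $G\neq0$, some closed path has $\oint Y^TGY'<0$. Its dilations with small $\rho$ have negative mean cost.
\end{proof}

\subsection{Convergence to the cell problem}

The next lemma expresses optimality on a short interval, in spite of the endpoint constraints. It is proved in the Appendix.

\begin{lemma}\label{restore}
Let $z$ be the extremal of a minimizer of $(P_\eps)$, and let $[t_a,t_b]\subset J$ have length $O(\eps)$. Let $\tilde z$ solve \eqref{ham} on this interval with arbitrary weights, with $\tilde z(t_a)=z(t_a)$ and $\tilde z(t_b)=z(t_b)+O(\eps^2)$. Then
\[
p(t_b)\cdot\big(\tilde x(t_b)-x(t_b)\big)\ge-C\eps^4 .
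\]
\end{lemma}

\begin{theorem}[The limit profile]\label{blowup}
Take a sequence $\eps\to0$, minimizers of $(P_\eps)$, and times $t_\eps\to t\in I$. Put
\[
Y_\eps(s):=\frac{y^\eps(t_\eps+\eps s)}\eps,\qquad \Sigma_\eps(s):=\frac{\sigma^\eps(t_\eps+\eps s)}{\eps^2},\qquad c_\eps(s):=c(t_\eps+\eps s).
\]
Along a subsequence, $(Y_\eps,\Sigma_\eps)\to(Y,\Sigma)$ locally uniformly on $\R$, and $c_\eps\rightharpoonup c$. For every such limit, $(Y,c)$ is a bounded minimizer of the cell problem at $t$, and $\Sigma$ is bounded. The weights $c$ are carried by the vertices that minimize $E_w(\Sigma):=\Sigma\cdot k_w-\half k_w^TQk_w$, and
\begin{equation}\label{limit}
\Sigma'=-RY-GY',\qquad \half Y^TRY+\min_wE_w(\Sigma)\equiv-\Lambda .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: compactness.} By Proposition \ref{apriori} and \eqref{fast}, the functions $(Y_\eps,\Sigma_\eps)$ are uniformly bounded and uniformly Lipschitz on intervals that exhaust $\R$. Passing to the limit in \eqref{fast} and \eqref{vertex}, we find that $(Y,c)$ is a path, that the equation for $\Sigma$ holds, and that $c$ is carried by the minimizers of $E_w(\Sigma)$.

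\emph{Step 2: minimality.} It is enough to treat long intervals $[a,b]$. On these the mean of $Y'$ is interior to $K$. Let $(\tilde Y,\tilde c)$ be a path on $[a,b]$ with the same endpoints as $Y$. Mixing $\tilde c$ with a vanishing proportion of constant weights, we obtain weights $\tilde c_\eps\to\tilde c$ such that $\Delta c_\eps:=\tilde c_\eps-c_\eps$ satisfies
\begin{equation}\label{match}
\int_a^b\sum_w\Delta c_{\eps,w}\,w\,\dd s=0 .
\end{equation}
On $[t_a,t_b]:=t_\eps+\eps[a,b]$, let $z^\theta$ solve \eqref{ham} with weights $c_\eps+\theta\Delta c_\eps$ and initial value $z(t_a)$, for $\theta\in[0,1]$.

On this interval we have $\partial_\theta z^\theta=O(\eps)$ and
\[
\vec h^{\,w}(z^\theta)=\vec h_0(z(t_a))+\sum_jw_j\vec\sigma_j(z(t_a))+O(\eps).
\]
The variational equation and \eqref{match} therefore give
\begin{equation}\label{small}
\partial_\theta z^\theta(t_b)=O(\eps^2).
\end{equation}
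Since $p\cdot D_ph^w=h^w$, differentiating the identity $p^\theta\cdot\dot x^\theta=\sum_w(c_\eps+\theta\Delta c_\eps)_wh^w(z^\theta)$ with respect to $\theta$ yields
\[
\frac{\dd}{\dd t}\big(p^\theta\cdot\partial_\theta x^\theta\big)=\sum_w\Delta c_{\eps,w}\,h^w(z^\theta).
\]
Integrate this in time and in $\theta$. By \eqref{small}, the left side gives
\[
p(t_b)\cdot(x^1(t_b)-x(t_b))+O(\eps^4).
\]
For the right side, apply \eqref{fast} along $z^\theta$. The rescaled switching function of $z^\theta$ converges uniformly to $\Sigma+\theta\Delta\Sigma$, where
\[
\Delta Y=\tilde Y-Y,\qquad\Delta\Sigma'=-R\Delta Y-G\Delta Y',\qquad\Delta\Sigma(a)=0 .
\]
By \eqref{vertex}, the right side thus gives $\eps^3(\mathcal D+o(1))$, with
\[
\mathcal D:=\int_a^b\Big[(\Sigma+\half\Delta\Sigma)\cdot\Delta Y'-\half\sum_w(\tilde c_w-c_w)k_w^TQk_w\Big]\dd s .
\]
Since $\Delta Y(a)=\Delta Y(b)=0$, integration by parts turns the first term into
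\[
\int_a^b\Delta Y^T\big[R(Y+\half\Delta Y)+G(Y'+\half\Delta Y')\big]\dd s .
\]
As $G$ is skew-symmetric, this is the increment of $\int_a^b(\half Y^TRY+\half Y^TGY')\,\dd s$. So $\mathcal D=\int_a^bL(\tilde Y,\tilde c)-\int_a^bL(Y,c)$. Lemma \ref{restore}, applied to $z^1$, gives $\mathcal D\ge0$.

\emph{Step 3: the energy.} Let $\mathcal E:=\half Y^TRY+\min_wE_w(\Sigma)$. At almost every $s$, the minimum has the same derivative as each of its active terms. Hence $\mathcal E'=(RY+\Sigma')\cdot Y'=0$.

Choose $S\to\infty$ so that the means over $[0,S]$ of the three terms of \eqref{defL} converge, to $P_2$, $P_1$ and $P_0$ respectively. A path with bounded endpoints can be closed in bounded time and at bounded cost. Applying this to the dilations of $Y$, we get
\[
\rho^2P_2+\rho P_1+P_0\ge-\Lambda\qquad\text{for all }\rho>0 .
\]
Equality holds at $\rho=1$. To see this, compare $Y$ with the path that goes to an almost optimal closed path, repeats it, and returns, waiting if necessary. Consequently $2P_2+P_1=0$.

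Since $\Sigma\cdot Y$ is bounded, the mean of $\Sigma\cdot Y'$ has the same limit as that of $-\Sigma'\cdot Y$, namely $2P_2+2P_1$. Taking the mean of $\mathcal E$ gives
\[
\mathcal E=P_2+(2P_2+2P_1)+P_0=P_2+P_1+P_0=-\Lambda .\qedhere
\]
\end{proof}

\begin{corollary}\label{nosing}
Suppose that $(G(t),Q(t))\ne(0,0)$ for all $t\in J$, and let $\eps>0$ be small. Then the times of $J$ at which a minimizer is an ordinary control with $v\in\operatorname{int}V$ form a null set. If $Q=0$ on $J$, then $\gamma\eps^2\le|\sigma^\eps|\le C\eps^2$ on $J$, and $v\in\partial V$ a.e.\ on $J$.
\end{corollary}

\begin{proof}
If the first claim fails, take such times $t_\eps\to t$ at which the minimum condition holds. The concave function $h(z(t_\eps),\cdot,\eps)$ is then minimal at an interior point of $V$, so it is constant. By \eqref{hexp} and \eqref{vertex}, we get $Q(t)=0$ and $\Sigma(0)=0$. This contradicts \eqref{limit}, because $\Lambda>0$.

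If $Q=0$ on $J$, then \eqref{limit} gives $\Sigma(0)\ne0$ for every sequence $t_\eps\in J$. This proves the lower bound. By \eqref{vertex}, the vertices that minimize $h^w$ then lie in a proper face of $V$.
\end{proof}

\section{The Number of Arcs}\label{arcs}

A vertex $w$ is \emph{used} on an interval if $c_w$ has positive integral there. An \emph{arc} is an open interval of one of two kinds. On a \emph{bang arc} one weight equals $1$. On a \emph{singular arc} exactly two weights are positive, and they are smooth. For $w,w'\in\V$, formula \eqref{hexp} gives
\begin{equation}\label{omega}
\omega_{ww'}:=\{h^w,h^{w'}\}=(w'-w)\cdot\zeta+\eps\,w^TG\,w'+O(\eps^2),
\end{equation}
where the remainder is $O(\eps^2)$ in the $C^1$ norm with respect to $z$. We consider the following conditions, for distinct vertices $w,w',w''$ and all $t\in J$:
\begin{itemize}
\item[(N1)] $(w'-w)^TR(t)(w-\vh(t))\ne0$;
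\item[(N2)] $(w'-w)^TG(t)(w''-w)\ne0$;
\item[(N3)] $\vh(t)$ does not lie on the segment $[w,w']$.
\end{itemize}
For $m\ge2$, they define an open and dense set of triples $(R,G,\vh)$.

\subsection{Intervals with two vertices}

\begin{lemma}\label{two}
Assume \textnormal{(N1)} for the pairs $(w,w')$ and $(w',w)$, and let $\eps$ be small. A subinterval of $J$ on which only $w$ and $w'$ are used consists of at most three arcs. If $h^{w'}-h^w$ has opposite signs at its ends, it consists of two bang arcs, separated by at most one singular arc.
\end{lemma}

\begin{proof}
Let $\varphi:=(h^{w'}-h^w)(z(t))$. Then $c_w=1$ where $\varphi>0$, and $c_{w'}=1$ where $\varphi<0$. Moreover $\dot\varphi=\omega_{ww'}$ and $\ddot\varphi=c_wa+c_{w'}a'$, where
\begin{align*}
a&:=\{h^w,\omega_{ww'}\}=-(w'-w)^TRk_w+o(1),\\
a'&:=\{h^{w'},\omega_{ww'}\}=-(w'-w)^TRk_{w'}+o(1).
\end{align*}
Thus $a>a'$, and neither vanishes. If they have the same sign, $\varphi$ is strictly convex or strictly concave. It then has at most two zeros, and exactly one if its signs at the ends differ. If $a>0>a'$, then $|\varphi|$ is convex where it is positive. Its zero set is therefore an interval, possibly empty or a point. On this interval $c_{w'}=a/(a-a')\in(0,1)$, which is a smooth feedback.
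\end{proof}

\begin{proposition}[One singular control]\label{scalar}
Let $m=1$ and $V=[w,w']$. For small $\eps$, the interval $J$ lies in a single singular arc of every minimizer, and $v\to\vh$ uniformly on $J$. The two values of the nonlinear control satisfy
\[
\uu(z,w',\eps)-\uu(z,w,\eps)=-\eps\,(w'-w)H_{uu}^{-1}N(t)^T+o(\eps).
\]
If $N\ne0$ throughout $J$, no minimizer is an ordinary control on any subinterval of $J$ for small $\eps>0$.
\end{proposition}

\begin{proof}
In the previous proof we now have $a\ge\gamma$ and $a'\le-\gamma$ on a fixed neighborhood of $J$. If $\varphi(t_0)\neq0$, then $|\varphi(t)|\ge\gamma(t-t_0)^2/2$ on one side of $t_0$. Since $\varphi\to0$ uniformly, $\varphi$ vanishes near $J$. The feedback $c_{w'}=a/(a-a')$ gives $v\to\vh$. The last formula follows from $D_v\uu=-H_{uu}^{-1}H_{uv}$.
\end{proof}

\subsection{Several singular controls}

The next lemma says that two vertices cannot alternate quickly unless their bracket is small. It is proved in the Appendix.

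\begin{lemma}[Quantitative Goh condition]\label{quantgoh}
There is a constant $C_0$ such that, for small $\eps$, every minimizer has a multiplier with the following property. Suppose that an interval of length $\lambda$ in $J$ contains $4(d+1)$ successive disjoint subintervals in which $w,w',w,w',\dots$ are used in turn. Then $|\omega_{ww'}|\le C_0\lambda$ on that interval.
\end{lemma}

\begin{theorem}[Splitting of the singular arc]\label{count}
Let $m\ge2$ and assume \textnormal{(N1)--(N3)}. For small $\eps>0$, every minimizer of $(P_\eps)$ divides $J$ into finitely many arcs. Each arc has length at most $C\eps$, and each subinterval of length $\eps$ meets at most $C$ of them. In particular, their number lies between $\gamma/\eps$ and $C/\eps$.
\end{theorem}

\begin{proof}
Take the multiplier of Lemma \ref{quantgoh}. By \eqref{omega},
\[
\omega_{ww'}+\omega_{w'w''}+\omega_{w''w}=\eps\,(w'-w)^TG(t)(w''-w)+o(\eps).
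\]
By (N2), this is at least $\gamma_1\eps$ in absolute value for distinct vertices, for some $\gamma_1>0$. Consider an interval $J_1\subset J$ of length $\gamma_1\eps/(4C_0)$. It cannot contain $4(d+1)$ disjoint subintervals that all use the same three vertices, since Lemma \ref{quantgoh} would then bound each of the three brackets by $\gamma_1\eps/4$. So $J_1$ contains at most $n_0:=4(d+1)\binom{|\V|}3$ disjoint subintervals that each use three or more vertices.

Starting from the left end $t_0$ of $J_1$, let $t_{i+1}$ be the largest time in $J_1$ such that $(t_i,t_{i+1})$ uses at most two vertices. We have $t_{i+1}>t_i$ until the right end is reached. Otherwise every right neighborhood of $t_i$ would use three vertices, and we could extract infinitely many disjoint subintervals that do so. Each interval $(t_i,t_{i+2})$ uses at least three vertices. Thus $J_1$ is cut into at most $2n_0+1$ pieces, and by Lemma \ref{two} each piece has at most three arcs. This proves the upper bound.

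For the lower bound, suppose that an interval of length $S\eps$ in $J$ uses at most two vertices, with $S$ fixed. By \eqref{fast} and (N3), the function $y^\eps$ varies on it by at least $\gamma S\eps$, where $\gamma$ does not depend on $S$. For large $S$ this contradicts Proposition \ref{apriori}.
\end{proof}

\begin{remark}
If $f_1,\dots,f_m$ are independent of $u$ for all $\eps$, the minimizers are ordinary controls on $J$. We may then choose weights that charge all vertices of the smallest face containing $v(t)$. Theorem \ref{count} shows that $v(t)$ stays on the edges of $V$. For a box, at most one component of $v$ is singular at a time.
\end{remark}

\section{Two Singular Controls}\label{planar}

In this section $m=2$, $Q=0$ and $G\neq0$. The polygon $V$, the point $\vh\in\operatorname{int}V$ and the matrix $R\succ0$ are arbitrary.

\subsection{Solution of the cell problem}

\begin{theorem}[The optimal cycle]\label{cycle}
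Up to time translation, the cell problem has exactly one bounded minimizing curve $Y^*$. It is periodic and traces a convex polygon. During one period $\tau$, the control $\vh+(Y^*)'$ visits each vertex of $V$ exactly once, in cyclic order. Between two consecutive vertices it takes at most one other value, the $R$-orthogonal projection of $\vh$ on the edge that joins them.
\end{theorem}

After a linear change of $Y$, a dilation, and multiplication of $L$ by a constant, we may assume that
\[
L=\half|Y|^2-Y\wedge k,\qquad k:=Y'\in K .
\]
Put $W(Y):=\half|Y|^2+\Lambda$, where $\Lambda>0$ by Lemma \ref{Lpos}, and define the \emph{action} $\A:=\int(L+\Lambda)\,\dd s$. Closed paths have $\A\ge0$. We call a closed path of positive duration an \emph{optimal cycle} if $\A=0$. For a simple loop enclosing a region $D$ we have $\A=\int W\dd s\mp2|D|$, with the upper sign if the loop is counterclockwise.

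With $q:=-\Sigma$, the conclusions of Theorem \ref{blowup} read
\begin{equation}\label{pmp}
q'=Y+2k^\perp,\qquad q\cdot k=\max_{\kappa\in K}q\cdot\kappa=W(Y).
\end{equation}
Every optimal cycle satisfies \eqref{pmp} with a periodic $q$, by Pontryagin's principle for the periodic problem with free period. The abnormal case is excluded, since it would give a constant $q\ne0$ with $\max_Kq\cdot\kappa=0$.

\begin{lemma}\label{stab}
Optimal cycles exist. If an open set $O$ contains all of them, there is $\gamma_O>0$ such that every closed path satisfies
\[
\A\ge\gamma_O\,\big|\{s:Y(s)\notin\overline O\}\big| .
\]
\end{lemma}

\begin{proof}
Consider a simple loop of duration $\tau$. Put $r:=\max|Y|$ and $b:=\min(r,\tau)$. Since speeds are bounded, $|D|\le Cb^2$ and $\int\half|Y|^2\ge\gamma r^2b$. If $\A\le\Lambda\tau/2$, then
\[
\Lambda\tau/2+\gamma r^2b\le2Cb^2 .
\]
This bounds $r$ from above, and $\tau$ from above and away from zero. So a sequence of simple loops with $\A/\tau\to0$ has a subsequence converging uniformly to an optimal cycle. It follows that $\A\ge\gamma_O\tau$ for all simple loops not contained in $O$.

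A closed polygonal path splits into finitely many simple loops, rests, and segments traversed back and forth. The last two kinds have $\A\ge\Lambda\tau$, and the action is additive. This proves the inequality for polygonal paths. The general case follows by piecewise linear interpolation. If there were no optimal cycle, the choice $O=\emptyset$ would contradict the definition of $\Lambda$.
\end{proof}

List in counterclockwise order, as $k^1,\dots,k^\nu$, the vertices of $K$ together with those feet of perpendiculars from $0$ to the edges that lie inside their edge. Indices are taken modulo $\nu$.

\begin{lemma}\label{convex}
Every optimal cycle is polygonal. A simple one is convex and uses the velocities $k^1,\dots,k^\nu$ in this order, for durations $\tau_j\ge0$, with $\tau_j>0$ at the vertices. Its vector $q$ makes exactly one turn, monotonically.
\end{lemma}

\begin{proof}
By \eqref{pmp}, $q$ never vanishes. Consider a time at which $q$ is the outer normal to an edge $[k^-,k^+]$ of $K$. Near this time $k$ stays on that edge. Put $e:=k^+-k^-$ and $\varphi:=q\cdot e$. Then $k=k^\pm$ where $\pm\varphi>0$. Since $k^\perp\cdot e$ is constant on the edge, $\varphi''=k\cdot e$. If $k^-\cdot e\le0\le k^+\cdot e$, the zero set of $\varphi$ is an interval, on which $k\cdot e=0$. Otherwise $\varphi$ is strictly convex or strictly concave. Hence the cycle is polygonal, with velocities among the $k^j$.

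Let the cycle be simple. It is counterclockwise, because $\A=0$. The function
\[
\Psi:=q\wedge q'=q\wedge Y+2W(Y)
\]
is Lipschitz, and \eqref{pmp} gives $\Psi'=q\wedge k$. We claim that $\Psi\ge0$.

Let $s_0$ be a minimum point of $\Psi$, and put $\xi:=q(s_0)/W(Y(s_0))$. Then $\xi\cdot\kappa\le1$ on $K$. The face $\{\kappa\in K:\xi\cdot\kappa=1\}$ contains a vector $k_0$ parallel to $\xi$, since otherwise $\Psi$ would be strictly monotone near $s_0$. If $\Psi(s_0)<0$, then $Y(s_0)$ lies in the open half-plane
\[
\Pi:=\{Y:2+\xi\wedge Y<0\},
\]
so $D\cap\Pi$ has positive area. The line $\partial\Pi$ is parallel to $k_0$, and $\Pi$ lies to the right of this direction.

Consider the form $\alpha:=W\,\xi\cdot\dd Y-Y\wedge\dd Y$. Along any path $(L+\Lambda)\dd s\ge\alpha$, with equality when the velocity is $k_0$. Moreover
\[
\dd\alpha=-(2+\xi\wedge Y)\,\dd Y_1\wedge\dd Y_2 ,
\]
which is positive on $\Pi$. Replace the part of $\partial D$ that lies in $\Pi$ by the segments of $\partial(D\cap\Pi)$ on $\partial\Pi$, traversed with velocity $k_0$. The result is a finite, possibly empty, union of closed paths. By Stokes' formula, its total action is at most $-\int_{D\cap\Pi}\dd\alpha<0$. This is impossible, and the claim follows.

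So $q$ turns monotonically counterclockwise, and $k$ moves monotonically along $\partial K$. Since $q\cdot k>0$, both make the same number of turns. For a simple polygon this number is one. In particular, $q$ crosses the normal cone of each vertex of $K$.
\end{proof}

\begin{lemma}\label{unique}
There is only one simple optimal cycle. It satisfies
\begin{equation}\label{virial}
\int_0^\tau\half|Y|^2\,\dd s=|D|=\Lambda\tau .
\end{equation}
\end{lemma}

\begin{proof}
Let $M$ be the integral in \eqref{virial}. The dilated cycle has action $\rho^3M-2\rho^2|D|+\rho\Lambda\tau$. This is nonnegative and vanishes at $\rho=1$, which gives \eqref{virial}.

Describe a simple optimal cycle by its corners $Y_j$ and durations $\tau_j$, with $Y_{j+1}=Y_j+\tau_jk^j$. The velocities $k^{j-1}$ and $k^j$ lie on a common edge of $K$. Let $\xi_j$ be the normal to this edge, scaled so that $\xi_j\cdot k^{j-1}=\xi_j\cdot k^j=1$. By \eqref{pmp}, the value of $q$ at the corner $Y_j$ is $q_j=W(Y_j)\xi_j$. This remains true next to a side of zero duration. Integrating \eqref{pmp} along a side gives
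\begin{equation}\label{corner}
W(Y_{j+1})\xi_{j+1}-W(Y_j)\xi_j=\half\tau_j(Y_j+Y_{j+1})+2\tau_j(k^j)^\perp .
\end{equation}

Take two such cycles. Interpolate their corners and durations linearly, with parameter $\theta\in[0,1]$. Let $Z_j$ and $\Delta\tau_j$ be the differences, so that $Z_{j+1}-Z_j=\Delta\tau_jk^j$. Each interpolant is a convex closed path. Its action
\[
\A(\theta)=\sum_j\int_0^{\tau_j}W(Y_j+sk^j)\,\dd s-\sum_jY_j\wedge Y_{j+1}
\]
is a polynomial of degree at most three in $\theta$. At $\theta=0$ and $\theta=1$ it vanishes, and \eqref{corner} gives
\[
\A'=\sum_j\big[Z_j\cdot(q_{j+1}-q_j)+\Delta\tau_j\,k^j\cdot q_{j+1}\big]=\sum_j\big[Z_{j+1}\cdot q_{j+1}-Z_j\cdot q_j\big]=0 .
\]
Therefore $\A\equiv0$. All interpolants are optimal cycles, so they satisfy \eqref{virial} and \eqref{corner}.

By \eqref{virial} the area is affine in $\theta$, which means that $\sum_jZ_j\wedge Z_{j+1}=0$. The coefficient of $\theta^2$ in \eqref{corner} gives
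\[
|Z_{j+1}|^2\xi_{j+1}-|Z_j|^2\xi_j=\Delta\tau_j(Z_j+Z_{j+1}).
\]
Take the wedge product with $k^j$ on the left and sum over $j$. We obtain
\[
\sum_j|Z_j|^2\,\xi_j\wedge(k^j-k^{j-1})=\sum_j(Z_{j+1}-Z_j)\wedge(Z_j+Z_{j+1})=0 .
\]
Each $k^j-k^{j-1}$ is a positive multiple of $\xi_j^\perp$, so all coefficients on the left are positive. Hence every $Z_j$ vanishes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cycle}]
Let $Y^*$ be the simple optimal cycle, and let $D$ be the region it encloses. It is a bounded minimizer, since an improvement would produce a closed path with negative action. Every optimal cycle is polygonal and splits into simple optimal ones, so it lies in $\partial D$. Define the periodic function $S(\vartheta):=\A(Y^*|_{[0,\vartheta]})$.

We first construct competitors of prescribed duration. Let $A_i\to Y^*(\vartheta_0)$, $B_i\to Y^*(\vartheta_1)$ and $T_i\to\infty$. We claim that $A_i$ can be joined to $B_i$ in time exactly $T_i$ with action
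\begin{equation}\label{join}
S(\vartheta_1)-S(\vartheta_0)+o(1).
\end{equation}
To do so, follow the dilated cycle from phase $\vartheta_0$ to phase $\vartheta_1+\lfloor T_i/\tau\rfloor\tau$, and add two connecting segments whose durations tend to zero. A factor $\rho=1+O(1/T_i)$ makes the total time equal to $T_i$. By \eqref{virial}, each full turn has action $|D|\rho(\rho-1)^2=O(T_i^{-2})$, which proves the claim. For arbitrary bounded endpoints, the same construction gives a bounded action.

Now let $Y$ be a bounded minimizer. By comparison, its action on $[-i,i]$ is bounded above, and it can be closed at bounded cost. By Lemma \ref{stab}, $Y$ spends only a finite time outside any neighborhood of $\partial D$. So there are $a_i\to-\infty$ and $b_i\to\infty$ with $Y(a_i)\to Y^*(\vartheta_0)$ and $Y(b_i)\to Y^*(\vartheta_1)$ for some phases $\vartheta_0,\vartheta_1$.

The action of $Y$ on $[a_i,b_i]$ is at most \eqref{join}. Closing this piece along $Y^*$ gives closed paths whose actions tend to zero. By Lemma \ref{stab}, $Y$ lies in $\partial D$. Write $Y(s)=Y^*(\vartheta(s))$. We have $\vartheta'\le1$, because $(Y^*)'\in\partial K$, and
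\[
\A(Y|_{[a_i,b_i]})=\int_{a_i}^{b_i}W(Y)(1-\vartheta')\,\dd s+S(\vartheta(b_i))-S(\vartheta(a_i)).
\]
Comparison with \eqref{join} gives $\vartheta'\equiv1$. The description of the control is Lemma \ref{convex}.
\end{proof}

\subsection{The optimal control of the perturbed problem}

Let $\tau(t)$ be the period of the optimal cycle $Y^*_t$ of the cell problem at time $t$. By Corollary \ref{nosing}, the vector $\sigma^\eps$ does not vanish on $J$ for small $\eps$. Let $n_\eps(J)$ be the absolute value of the total change of its argument on $J$, divided by $2\pi$.

\begin{theorem}[The frequency of the optimal control]\label{turns}
Let $m=2$, and suppose that $Q(t)=0$ and $G(t)\ne0$ for all $t\in J$. The minimizers of $(P_\eps)$ have the following properties.
\begin{itemize}
\item[(a)] If $t_\eps\to t\in J$, every limit $Y$ in Theorem \ref{blowup} is a time translate of $Y^*_t$.
\item[(b)] The function $\tau$ is continuous on $J$, and
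\[
\lim_{\eps\to0}\ \eps\,n_\eps(J)=\int_J\frac{\dd t}{\tau(t)} .
\]
\item[(c)] Assume also \textnormal{(N1)} for adjacent vertices, and let $\eps>0$ be small. Then the bang arcs in $J$ run through all vertices of $V$ in cyclic order. Two consecutive ones are separated by at most one singular arc, on the edge that joins their vertices. The number of bang arcs is $|\V|\,n_\eps(J)+O(1)$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Theorems \ref{blowup} and \ref{cycle}. The limit $\Sigma$ is determined by $Y$, because \eqref{pmp} fixes its value at a corner and its derivative. By Lemma \ref{convex}, it makes one monotone turn in each period. The direction depends only on the sign of $G_{12}$, so it is the same throughout $J$.

For fixed $S>0$, let $F_\eps(t)$ be the number of turns of $\sigma^\eps$ on $[t,t+\eps S]$, counted in that direction and divided by $S$. By the above,
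\begin{equation}\label{freq}
\limsup_{\eps\to0}|F_\eps(t_\eps)-1/\tau(t)|\le1/S\qquad\text{whenever }t_\eps\to t\in J .
\end{equation}
Let $t_i\to t$ in $J$. Apply \eqref{freq} at each $t_i$ and then along a diagonal sequence. This gives $\limsup_i|1/\tau(t_i)-1/\tau(t)|\le2/S$ for every $S$, so $\tau$ is continuous.

The functions $F_\eps$ are uniformly bounded, since $|\dot\sigma^\eps|/|\sigma^\eps|=O(1/\eps)$. By Fubini's theorem, $\int_JF_\eps\,\dd t=\eps n_\eps(J)+O(\eps S)$. Part (b) follows from \eqref{freq} and Fatou's lemma, on letting $\eps\to0$ and then $S\to\infty$.

For (c), take any sequence $t_\eps\in J$ and a corresponding limit. In each period, choose for each vertex a time at which $-\Sigma$ is interior to its normal cone. By \eqref{vertex}, for small $\eps$ that vertex is the only minimizer of $h^w$ at the corresponding time. Between two consecutive such times, only the two adjacent vertices are used. Lemma \ref{two} gives the stated pattern there. As the sequence was arbitrary, the pattern holds on all of $J$.
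\end{proof}

\section{Examples}\label{examples}

\subsection{A Linear Quadratic Problem}

Consider the problem
\[
\text{minimize }\int_0^T\big(\half|x|^2-\eps\,x\wedge v\big)\dd t,\qquad \dot x=v\in[-1,1]^2,\qquad x(0)=0,
\]
with the cost added as a third state. For $\eps=0$ the solution is $x=0$, $v=0$, a single arc on which both controls are singular. All assumptions hold with $I=(0,T)$. Here $R$ is the identity and $G_{12}=-2$, so the cell problem is already normalized.

By uniqueness, $D$ is invariant under a quarter turn. By \eqref{pmp}, a side on which the control is not a vertex lies on one of the lines $|Y_i|=2$. If there were such a side, $D$ would contain the disc of radius $\sqrt2$, and \eqref{virial} would give $\Lambda>1$. But $L\ge\half|Y|^2-\sqrt2|Y|\ge-1$. Hence $D=\{|Y_1|+|Y_2|\le a\}$ for some $a$. Equation \eqref{virial} reads $4a^3/3=2a^2=4a\Lambda$, so that
\[
a=\tfrac32,\qquad\tau=6,\qquad\Lambda=\tfrac34 .
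\]
Since $a<2$, the switchings of the cycle are transversal, and no singular arcs occur in $J$ for small $\eps$. By Theorem \ref{turns}, every optimal control is bang-bang on $J$. It turns counterclockwise through the four corners with period $6\eps(1+o(1))$, and it has $(1+o(1))\,2|J|/(3\eps)$ switchings in $J$.

\subsection{An SIRS Epidemiological Model}

In the model of \cite{AM}, the vaccination rate $v\in[0,v_{\max}]$ enters the equation of the susceptible population through the term $-vS$. The running cost is $B_1I+B_2v+B_3u^2$, where $I$ now denotes the infected population and $u$ is the treatment rate.

Suppose that the two policies compete slightly for resources, so that the vaccination term becomes $-(1-\eps u)vS$. On a singular arc of the unperturbed problem, $p_SS=B_2$. Hence $N=B_2\ne0$, while $H_{uu}=2B_3$.

Assumptions \ref{Aqual} and \ref{Acomm} hold automatically. We have not verified Assumptions \ref{Aref} and \ref{Aslc} for the numerical solution of \cite{AM}. On any arc where they hold, Proposition \ref{scalar} shows that the perturbed optimum is a sliding regime between no vaccination and full vaccination. The treatment rate is lower by $\eps B_2v_{\max}/(2B_3)+o(\eps)$ in the second mode.

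\section{Conclusion}

We have described the minimizers that replace a singular arc when a perturbation destroys Goh's conditions, for systems whose unperturbed affine fields commute and do not depend on the nonlinear control. With one singular control the arc persists, possibly as a sliding regime. With several, and under (N1)--(N3), it splits into a number of arcs of order $1/\eps$. For two controls without first order coupling, the pattern and its frequency come from a unique convex polygon. This gives the sequence of bang arcs and the approximate durations that a shooting method needs as input.

Our results concern compact subintervals of the arc, and we have not analyzed its junctions with neighboring arcs. Uniqueness for the cell problem when $m\ge3$, or when $m=2$ and $Q\ne0$, is not settled here. Neither is the case of unperturbed fields that do not commute.

\appendix

\section{Proof of Technical Lemmas}

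\subsection{Proof of Lemma \ref{restore}}

On $[t_a,t_b]$, replace the optimal control by the one with the new weights and the atoms $\uu(\tilde z,w,\eps)$. Keep $x(0)$, and keep the control at all other times. The new state equals $\tilde x$ on $[t_a,t_b]$, and it is $x+O(\eps^2)$ outside. Thus $\eta=O(\eps^2)$ for the new trajectory, and $\ell$ changes by
\begin{equation}\label{change}
p(t_b)\cdot(\tilde x(t_b)-x(t_b))+O(\eps^4).
\end{equation}
Let $p_*$ solve the adjoint equation of the new trajectory, with $p_*(T)=D_{x_T}\ell$. Then $p_*=p+O(\eps^2)$ after $t_b$. On $[t_a,t_b]$, the functions $p_*$ and $\tilde p$ solve the same linear equation, so they differ by $O(\eps^2)$. Since $\tilde p(t_a)=p(t_a)$, we also have $p_*=p+O(\eps^2)$ before $t_a$.

We now restore the constraints. By Assumption \ref{Aqual}, there are $2d$ bounded variations $(\bar x_j,\bar u_j,\bar v_j)$ that the derivative of $\eta$ maps to $\pm\gamma_2$ times the basis vectors of $\R^d$, for some $\gamma_2>0$. We can take their control parts supported in a compact interval $J_0\subset I$, and we can arrange that $\vh+\bar v_j\in V$. Let $\bar c_j$ be weights with barycenter $\vh+\bar v_j$.

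For small $\theta\in\R^{2d}_+$, add $\sum_j\theta_j\bar x_j$ to the initial state. On $J_0\setminus[t_a,t_b]$, add $\sum_j\theta_j\bar u_j$ to every atom, and use the weights $c+\sum_j\theta_j(\bar c_j-c)$. The endpoints are smooth functions of $\theta$, with $C^2$ bounds independent of $\eps$. By Lemma \ref{conv}, the derivatives $\partial_{\theta_j}\eta$ at $\theta=0$ converge to the prescribed vectors.

Write $\theta=(\chi^+,\chi^-)$ with $\chi\in\R^d$. Near $\chi=0$, the function $\eta$ is the sum of a constant $O(\eps^2)$, of $\gamma_2\chi$, and of a map with small Lipschitz constant that vanishes at $0$. The contraction principle gives $\theta=O(\eps^2)$ with $\eta=0$.

By the transversality conditions, the equation $H_u=0$, and the estimates on $p_*$,
\[
\partial_{\theta_j}\ell\big|_{\theta=0}=\int_{J_0\setminus[t_a,t_b]}\sum_w(\bar c_{j,w}-c_w)\,h^w(z)\,\dd t+O(\eps^2).
\]
This is $O(\eps^2)$ by \eqref{vertex} and Proposition \ref{apriori}. So the correction changes $\ell$ by $O(\eps^4)$. The corrected trajectory is feasible and lies in the tube, and $\ell=\phi$ on feasible trajectories. Optimality and \eqref{change} give the result. \qed

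\subsection{Proof of Lemma \ref{quantgoh}}

Fix $\eps$ and a minimizer $(x,\mu)$. Let $\mathcal X$ be the space of bounded measurable functions $\psi(t,w)$ with $\int_0^T\!\int\psi\,\dd\mu_t\,\dd t=0$.

\emph{Choice of the multiplier.} Take a finite-dimensional subspace $\mathcal X_0\subset\mathcal X$ and finitely many relaxed controls $\nu_j$. For small $\psi\in\mathcal X_0$ and small $\theta_j\ge0$, solve the state equation with the nonnegative measures
\[
(1+\psi)\mu_t+\sum_j\theta_j(\nu_{j,t}-\mu_t)
\]
and an initial state $x(0)+\bar x_0$. The masses of these measures are close to $1$, and their integral over $[0,T]$ is $T$. Since the system is autonomous, a change of time turns the solution into a relaxed trajectory on $[0,T]$ that lies in the tube. So $\xi:=(\bar x_0,\psi,\theta)=0$ is a local minimizer of $\phi$ subject to $\eta=0$ and $\theta\ge0$.

Minimize $\phi+\kappa|\eta|^2+|\xi|^4$ over a small closed ball intersected with $\{\theta\ge0\}$. As $\kappa\to\infty$, the minimizers tend to $0$. Write their first order conditions, and their second order condition on the kernel of $D_\psi\eta$, which has codimension at most $d$. Normalize $(1,2\kappa\eta)$ and pass to a limit. We obtain a unit vector $(\beta_0,\beta)$, with $\beta_0\ge0$, such that at $\xi=0$
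\[
D_{\bar x_0}\ell=0,\qquad \partial_{\theta_j}\ell\ge0,\qquad D^2_\psi\ell\ \text{ has at most $d$ negative eigenvalues.}
\]
These vectors form a nonempty compact set, which decreases as $\mathcal X_0$ and the family $(\nu_j)$ grow. Hence one vector works for all choices. Its first two properties say that it defines a multiplier. By Lemma \ref{conv} we may normalize $\beta_0=1$. The third property says that the form
\[
\Omega(\psi)=D^2_{x_T}\ell\,(\bar x(T))^2+\int_0^T\!\!\int\big(H_{xx}(\bar x,\bar x)+2\psi H_x\bar x\big)\,\dd\mu_t\,\dd t
\]
is not negative definite on any subspace of $\mathcal X$ of dimension $d+1$. Here
\[
\dot{\bar x}=\int(f_x\bar x+\psi f)\,\dd\mu_t,\qquad\bar x(0)=0 .
\]

\emph{Test functions.} Let $I_1,\dots,I_{4(d+1)}$ be the given subintervals, and let $w_b\in\{w,w'\}$ be the vertex assigned to $I_b$. Fix a sign $\iota=\pm1$. For $a\in\R^{d+1}$, set
\[
(\alpha_{4j-3},\alpha_{4j-2},\alpha_{4j-1},\alpha_{4j}):=(a_j,\iota a_j,-a_j,-\iota a_j).
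\]
Let $\psi$ equal $\alpha_b/\int_{I_b}c_{w_b}\dd t$ on $I_b\times\{w_b\}$, and zero elsewhere. Then $\psi\in\mathcal X$. The plane curve
\[
X(t):=\int_0^t\big(\psi(\cdot,w)c_w,\ \psi(\cdot,w')c_{w'}\big)\,\dd t'
\]
traces $d+1$ squares, with signed areas $\iota a_j^2$. Its length is $O(|a|)$.

Fix a time $t_0$ in the given interval of length $\lambda$. Let $F$ and $F'$ be the vector fields obtained from $f$ by freezing the controls at $(\uu(z(t_0),w,\eps),w)$ and $(\uu(z(t_0),w',\eps),w')$, and evaluate them at $x(t_0)$. The curve $z$ is Lipschitz, uniformly in $\eps$. Therefore $\bar x=X_1F+X_2F'+O(\lambda|a|)$ on the interval, and $\bar x=O(\lambda|a|)$ after it. It follows that
\begin{align*}
\Omega(\psi)&=2\oint\big(pD_xF\,\dd X_1+pD_xF'\,\dd X_2\big)(X_1F+X_2F')+O(\lambda|a|^2)\\
&=2\iota|a|^2\,p\cdot[F,F']+O(\lambda|a|^2),
\end{align*}
with constants independent of $\eps$, of the minimizer and of the subintervals. Finally, $p\cdot[F,F']=\omega_{ww'}(z(t_0))$. If $|\omega_{ww'}(z(t_0))|>C_0\lambda$ with $C_0$ large, one choice of $\iota$ makes $\Omega$ negative definite in $a$. This is a contradiction. \qed

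\end{document}
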